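\documentclass[reqno]{amsart}

\usepackage{amsfonts,amssymb}
\usepackage{algorithm}
\usepackage{algorithmic}
\usepackage[colorlinks,citecolor=red,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}

\renewcommand{\P}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator*{\argmin}{argmin}

\numberwithin{equation}{section}
\allowdisplaybreaks

\begin{document}

\title[The value of residuals in derivative-free least squares]
{The value of the residuals in derivative-free equality constrained nonlinear least squares problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We determine how many function evaluations a derivative-free method for equality constrained nonlinear least squares can save by observing the residuals instead of their sum of squares.
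Consider normalized problems in $n$ variables with Lipschitz Jacobians, tolerance $\eps$, and residual Jacobian of norm at most $G$.
We show that the worst-case saving is, up to constants,
$S=\min\{G,\max\{1,\sqrt{n\eps},n\eps^2\}\}$:
the optimal number of evaluations is $\Theta(n\eps^{-2})$ with the residuals and $\Theta(nS\eps^{-2})$ without them.
For large $G$ the latter is $\Theta(n^2+n^{3/2}\eps^{-3/2}+n\eps^{-2})$, so the advantage disappears when $\eps\le1/n$.
The upper bound is attained by a regularization algorithm that recovers the Gauss--Newton matrix from objective values along random orthogonal directions.
The lower bound holds for all randomized algorithms with exact values, when there are at least $n$ residuals and at most $n/2$ constraints, and $\eps^{-2}$ lies between $\log(nG)$ and any fixed power of $n$.
\end{abstract}

\maketitle

\section{Introduction}
Calibrating a simulation against data, subject to balance equations, leads to the problem
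\begin{align}\label{prob}
\min_{x\in\R^n}\ \ & f(x):=\frac12\|r(x)\|^2,\nonumber\\
\text{s.t.}\ \ & c(x)=0,
\end{align}
where $r:\R^n\to\R^p$ and $c:\R^n\to\R^m$ are smooth, but their Jacobian matrices $J^r$ and $J^c$ are not available. Norms are Euclidean for vectors and spectral for matrices.
The simulation can be connected to a solver in two ways. The \emph{residual oracle} returns $(r(x),c(x))$, and the \emph{objective oracle} returns only $(f(x),c(x))$. In both cases the cost is the number of evaluations.

General derivative-free solvers, such as COBYLA \cite{Powell} and DEFT-FUNNEL \cite{Sampaio}, use the objective oracle.
A separate line of work is built on the residual oracle. Zhang et al. \cite{ZCS} and Wild \cite{Wild} modeled each residual by a quadratic, and Cartis and Roberts \cite{CR} by an affine function; see \cite{LMW} for a survey.
Chen and Fan \cite{CF} gave a regularization algorithm for \eqref{prob} whose Jacobians come from orthogonal spherical smoothing, and studied its global convergence. It outperformed COBYLA and DEFT-FUNNEL in their experiments, and they suggested the least squares structure as the reason.
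This raises the question of how much any method can gain from the residuals, and whether a better method could achieve the same without them.

Known results leave a wide gap.
Gauss--Newton type methods reach tolerance $\eps$ after $O(\eps^{-2})$ linearizations, whatever the size of $J^r$ \cite{CGT,DP}. Yudin and Gasnikov \cite{YG} showed that this is sharp within that class of methods. Finite differences of the residuals thus lead to about $n\eps^{-2}$ evaluations.
Accelerated gradient methods pay a further factor proportional to a bound $G$ on $\|J^r\|$ \cite{CDHS18,DP}, which leads to about $nG\eps^{-2}$ objective values.
As for lower bounds with exact values, Dorn et al. \cite{Dorn} determined the complexity of minimizing convex quadratics, which saturates at order $n^2$.
Xia and Yuan \cite{XY} proved a lower bound of order $n\eps^{-2}$ for smooth nonconvex functions when $n$ is at least of order $\eps^{-2}\log(1/\eps)$.
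Neither result says how often the cost of not seeing the residuals must be paid again as the Jacobian changes.

In this paper, we answer the question up to constant factors. For the normalized class of Assumption \ref{ass}, put
\begin{equation}\label{S}
S=\min\big\{G,\ \max\{1,\ \sqrt{n\eps},\ n\eps^2\}\big\}.
\end{equation}
Theorem \ref{main} states that the optimal number of evaluations is of order $n\eps^{-2}$ with the residual oracle and $nS\eps^{-2}$ with the objective oracle. It holds for $p\ge n$, $m\le n/2$ and $\log(nG)\le\eps^{-2}\le n^a$, where $a$ is any fixed number. For $G\ge n$ there are three regimes.
\begin{center}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{cccc}
\hline
tolerance & residual oracle & objective oracle & ratio $S$\\
\hline
$\eps\ge n^{-1/3}$ & $n\eps^{-2}$ & $n^2$ & $n\eps^2$\\
$n^{-1}\le\eps\le n^{-1/3}$ & $n\eps^{-2}$ & $n^{3/2}\eps^{-3/2}$ & $\sqrt{n\eps}$\\
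$\eps\le n^{-1}$ & $n\eps^{-2}$ & $n\eps^{-2}$ & $1$\\
\hline
\end{tabular}
\end{center}
At low and moderate accuracy, no method using objective values can match the methods using residuals. At high accuracy, it is enough to know that $f$ is a sum of squares.
The same factor $S$ separates methods that see $(r,J^r)$, such as Gauss--Newton methods, from methods that see $(f,\nabla f)$, such as quasi-Newton methods (Corollary \ref{first}).
The main contribution is the pair of matching bounds for the objective oracle. All statements concern worst-case counts of exact evaluations; noise and arithmetic cost are not considered.

Our algorithm applies an accelerated method to proximal subproblems, as in \cite{CDHS18,DP}, and reuses an expensive matrix for many steps, as in the lazy Newton methods of \cite{DCJ,DG}.
Doikov and Grapiglia \cite{DG} obtained an upper bound of order $n^{3/2}\eps^{-3/2}$ for objectives with Lipschitz Hessians. Here $f$ need not be twice differentiable, and the matrix serves only as a preconditioner.
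Random orthogonal frames were used for derivative estimation in \cite{FW,CF}. We show that they recover $(J^r)^TJ^r$ from values of $f$ with a spectral error independent of $n$ and $G$.

Our lower bound uses Wishart matrices, following Braverman et al. \cite{BHSW}, and their restrictions to affine slices, following \cite{Dorn}.
Hidden chains go back to Carmon et al. \cite{CDHS20}. A chain with a separate workspace, local gates and nested repetition appears in \cite{XY}.
Two further things are needed here. One matrix must remain hard for many right-hand sides after earlier solutions have been disclosed. Also, the matrix must be replaced as often as the Lipschitz continuity of $J^r$ permits.

Section \ref{sec2} describes the algorithm and Section \ref{sec3} bounds its cost. Section \ref{sec4} proves the lower bounds and the main theorem.

\section{A derivative-free regularization algorithm without residuals}\label{sec2}
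We first fix the problem class. We then estimate the Gauss--Newton matrix from objective values and use it to precondition a regularized subproblem.

\subsection{The problem class}
Let $\Psi(x)=f(x)+\|c(x)\|$ be the exact penalty function, and let $x_0=0$ be the starting point.

\begin{assumption}\label{ass}
(i) $J^r$ and $J^c$ are Lipschitz continuous on $\R^n$ with constant $1$.

(ii) $\|J^r(x)\|\le G$ for all $x$, where $G\ge1$ is known.

(iii) $\Psi(x_0)\le\frac12$.
\end{assumption}

The numerical constants are only a normalization. Suppose the Jacobians have Lipschitz constants $\kappa_r$ and $\kappa_c$, and let $\mu>0$ be a penalty parameter. Put $R^2=2f(x_0)+2\mu\|c(x_0)\|$ and $\kappa=\max\{R\kappa_r,\mu\kappa_c\}$. Then $r/R$ and $\mu c/R^2$, as functions of $\sqrt\kappa(x-x_0)/R$, satisfy (i) and (iii).

For $0<\eps\le1$, we call $x$ an \emph{$\eps$-critical point} if there exists $y\in\R^m$ such that
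\begin{equation}\label{crit}
\|y\|\le1,\qquad \|J^r(x)^Tr(x)-J^c(x)^Ty\|\le\eps,\qquad \|c(x)\|+y^Tc(x)\le\eps^2 .
\end{equation}
This is the usual alternative for a penalty method without a constraint qualification (cf. \cite{CGT}).
If $\|c(x)\|\le\eps$, then $x$ is an approximate KKT point of \eqref{prob}. Otherwise $y$ is within $\sqrt{2\eps}$ of $-c(x)/\|c(x)\|$, the multiplier attached to an infeasible stationary point of $\Psi$. For $m=0$, \eqref{crit} says that $\|\nabla f(x)\|\le\eps$.

An algorithm chooses its queries and its output as Borel functions of a random seed and the earlier answers.
Let $\mathcal N_{\rm res}$ and $\mathcal N_{\rm obj}$ be the smallest evaluation budgets, for the two oracles, with which some algorithm returns an $\eps$-critical point with probability at least $2/3$ on every problem satisfying Assumption \ref{ass}.

\subsection{Approximating the Gauss--Newton matrix along orthogonal directions}
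Define
\[
\phi(x)=h(r(x)),\qquad
h(z)=\begin{cases}\frac12\|z\|^2,&\|z\|\le2,\\ 2\|z\|-2,&\|z\|>2.\end{cases}
\]
The value $\phi(x)$ is determined by $f(x)$, and the two agree where either is at most $2$.
The function $h$ is convex and $2$-Lipschitz, and $\nabla h$ is $1$-Lipschitz. Hence $\nabla\phi$ is Lipschitz with constant $G^2+2\le3G^2$.
For any $\eta>0$, forward differences with step $2\eta/(3G^2\sqrt n)$ use $n+1$ evaluations and give $\nabla_\eta\phi(x)$ and $J^c_\eta(x)$ with
\[
\|\nabla_\eta\phi(x)-\nabla\phi(x)\|\le\eta,\qquad \|J^c_\eta(x)-J^c(x)\|\le\eta .
\]

Let $\gamma=1/(3G\sqrt n)$ and $\eta'=\gamma/(2\sqrt n)$. For $U=[u_1,\ldots,u_n]$ uniformly distributed on $SO(n)$, put
\begin{equation}\label{BU}
B_U(x)=\sum_{j=1}^n\frac{\nabla_{\eta'}\phi(x+\gamma u_j)-\nabla_{\eta'}\phi(x-\gamma u_j)}{2\gamma}\,u_j^T .
\end{equation}
Our estimate $B(x)$ of $J^r(x)^TJ^r(x)$ is the symmetric part of the average of $q=\lceil n^{-1}\log(42/\eps)\rceil$ independent copies of $B_U(x)$. It costs $2qn(n+1)$ evaluations.

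\subsection{The regularization method}
The method has a parameter $s\ge1$, the distance over which one estimate is reused. Set
\[
K=\lceil64s\rceil,\qquad \beta=10^{-4}\eps^2G^{-4},\qquad \eta=\sqrt{\beta/K}.
\]
At the $k$-th iteration, we compute $A_k=J^c_\eta(x_k)$ and consider the subproblem
\begin{equation}\label{sub}
\min_{\|d\|\le1}\ P_k(d):=\phi(x_k+d)+4\|d\|^2+\|c(x_k)+A_kd\| .
\end{equation}
The residuals are not linearized in \eqref{sub}, because they cannot be observed. The regularization term nevertheless makes $P_k$ convex. We solve \eqref{sub} inexactly by the accelerated scheme of Auslender and Teboulle \cite{AT}, in the norm $\|d\|_M=(d^TMd)^{1/2}$.

\begin{algorithm}[ht]
\caption{A regularization algorithm for \eqref{prob} using objective values}\label{alg1}
\begin{algorithmic}[1]
\REQUIRE $x_0$, $\eps$, $G$, $s$; set $k:=0$.
\STATE If $k=0$ or $\|x_k-\bar x\|>s$, set $\bar x=x_k$ and $M=2B(\bar x)+120s^2I$.
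\STATE Compute $A_k$. Run Algorithm \ref{alg2} from $0$ to obtain $d_k$.
\STATE If $P_k(0)-P_k(d_k)\ge10^{-3}\eps^2$, set $x_{k+1}=x_k+d_k$ and $k:=k+1$, and go to line 1.
\STATE Restart Algorithm \ref{alg2} from its latest output $\lceil\log_2(\eps^2/\beta)\rceil$ times, to obtain $d$.
\STATE Return $x_k+d$.
\end{algorithmic}
\end{algorithm}

\begin{algorithm}[ht]
\caption{A preconditioned accelerated method for \eqref{sub}}\label{alg2}
\begin{algorithmic}[1]
\REQUIRE $d^0$ with $P_k(d^0)\le\frac12$; set $v^0=d^0$.
\FOR{$j=0,\ldots,K-1$}
\STATE Set $\theta_j=2/(j+2)$, $w^j=(1-\theta_j)d^j+\theta_jv^j$ and $g^j=\nabla_\eta\phi(x_k+w^j)+8w^j$.
\STATE Set $v^{j+1}=\argmin_{\|v\|\le1}\big\{(g^j)^Tv+\|c(x_k)+A_kv\|+\frac{\theta_j}2\|v-v^j\|_M^2\big\}$.
\STATE Set $d^{j+1}=(1-\theta_j)d^j+\theta_jv^{j+1}$.
\ENDFOR
\STATE Return whichever of $d^0$ and $d^K$ has the smaller value of $P_k$.
\end{algorithmic}
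\end{algorithm}

Line 3 of Algorithm \ref{alg2} is an explicit convex problem and needs no evaluations. One call of Algorithm \ref{alg2} therefore costs $O(ns)$ evaluations. A run is aborted if $M$ is not positive definite or the budget of Theorem \ref{upper} is exceeded.

\section{Evaluation complexity of the algorithm}\label{sec3}
Throughout this section, Assumption \ref{ass} holds and $n\ge3$. We write $J=J^r$.
We begin with the error of $B(x)$. For a fixed frame, the argument below would give only $O(\sqrt n)$; the random frame removes the dimension.

\begin{lemma}\label{lemB}
If $\|r(x)\|\le1$, then $\|B(x)-J(x)^TJ(x)\|\le50$ with probability at least $1-e^{-qn}$.
\end{lemma}

\begin{proof}
Let $\|z-x\|=\gamma$. Then $\|r(z)\|<2$, so
\[
\nabla\phi(z)=J(z)^Tr(x)+J(x)^TJ(x)(z-x)+e(z),
\]
where
\[
e(z)=(J(z)-J(x))^T(r(z)-r(x))+J(x)^T\big(r(z)-r(x)-J(x)(z-x)\big)
\]
has norm at most $\frac32G\gamma^2$. Define
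\[
E(u)=\frac{(J(x+\gamma u)-J(x-\gamma u))^Tr(x)}{2\gamma},\qquad T(U)=\big\|[E(u_1),\ldots,E(u_n)]\big\| .
\]
By \eqref{BU} and $UU^T=I$,
\begin{equation}\label{BT}
\|B_U(x)-J(x)^TJ(x)\|\le T(U)+\sqrt n\Big(\frac32G\gamma+\frac{\eta'}\gamma\Big)=T(U)+1 .
\end{equation}

We use the following concentration inequality \cite[Theorem 5.17]{Meckes}. Let $F$ be a function of independent uniform elements of $SO(n)$ that is $\lambda$-Lipschitz for the joint Frobenius norm. Then
\begin{equation}\label{conc}
\P(F\ge\E F+t)\le e^{-(n-2)t^2/(24\lambda^2)}\le e^{-nt^2/(72\lambda^2)} .
\end{equation}
The map $E$ is odd and $1$-Lipschitz. Hence, for fixed unit vectors $v,w\in\R^n$, the function $\sum_jw_jv^TE(u_j)$ has mean zero and is $1$-Lipschitz in $U$.
The norm $T(U)$ is at most twice the maximum of these functions over $v,w$ in a $\frac14$-net of the sphere with at most $9^n$ points. So for $t\ge0$,
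\[
\P\big(T(U)\ge2(18+t)\big)\le81^ne^{-n(18+t)^2/72}\le e^{-t},
\]
which gives $\E T(U)\le38$.
The function $T$ is itself $1$-Lipschitz, so the average of its $q$ copies is $q^{-1/2}$-Lipschitz. By \eqref{conc}, this average exceeds $47$ with probability at most $e^{-qn}$. The claim follows from \eqref{BT}.
\end{proof}

We call $M$ \emph{admissible} at $x_k$ if
\begin{equation}\label{adm}
J(z)^TJ(z)+12I\preceq M\preceq256s^2\big(J(z)^TJ(z)+I\big)\quad\text{whenever }\|z-x_k\|\le1 .
\end{equation}

\begin{lemma}\label{lemM}
If $\|B(\bar x)-J(\bar x)^TJ(\bar x)\|\le50$ and $\|x_k-\bar x\|\le s$, then $M=2B(\bar x)+120s^2I$ is admissible at $x_k$.
\end{lemma}

\begin{proof}
We have
\[
2J(\bar x)^TJ(\bar x)+20s^2I\preceq M\preceq2J(\bar x)^TJ(\bar x)+220s^2I.
\]
Since $\|J(z)-J(\bar x)\|\le2s$, we also have $J(z)^TJ(z)\preceq2J(\bar x)^TJ(\bar x)+8s^2I$, and the same with $z$ and $\bar x$ exchanged. Together these give \eqref{adm}.
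\end{proof}

This lemma is where the hidden structure is used: the constants in \eqref{adm} do not involve $G$. Next we show that one call of Algorithm \ref{alg2} essentially halves the error in \eqref{sub}.

\begin{lemma}\label{leminner}
Suppose that $\Psi(x_k)\le\frac12$ and that $M$ is admissible at $x_k$. Let $d^*$ solve \eqref{sub} and put $\Delta(d)=P_k(d)-P_k(d^*)$. If $P_k(d)\le\frac12$, then
\begin{equation}\label{growth}
\Delta(d)\ge\frac14\|J(x_k+d)(d^*-d)\|^2+\frac12\|d^*-d\|^2,
\end{equation}
and Algorithm \ref{alg2} started from $d$ returns $d^+$ with $\Delta(d^+)\le\frac12\Delta(d)+\frac12\beta$.
\end{lemma}

\begin{proof}
By Assumption \ref{ass}(i) and the Lipschitz continuity of $h$, for all $z,t\in\R^n$,
\begin{equation}\label{model}
|\phi(z+t)-h(r(z)+J(z)t)|\le\|t\|^2 .
\end{equation}
Take $z=x_k+d$ and $t=d^*-d$. Both $P_k(d)$ and $P_k(d^*)$ are at most $\frac12$. Hence $\|d\|^2,\|d^*\|^2\le\frac18$ and $\|r(z)\|,\|r(z+t)\|\le1$, and therefore $\|r(z)+J(z)t\|\le2$. So $h$ is quadratic on the segment from $r(z)$ to $r(z)+J(z)t$, and two applications of \eqref{model} give
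\[
\phi(z+\tfrac12t)\le\tfrac12\phi(z)+\tfrac12\phi(z+t)-\tfrac18\|J(z)t\|^2+\tfrac34\|t\|^2 .
\]
Adding the other two terms of $P_k$, we obtain
\[
P_k(d^*)\le P_k(d+\tfrac12t)\le\tfrac12P_k(d)+\tfrac12P_k(d^*)-\tfrac18\|J(z)t\|^2-\tfrac14\|t\|^2,
\]
which is \eqref{growth}.

The rest is the usual analysis with inexact gradients (cf. \cite{AT,DGN}). Let $g(w)=\phi(x_k+w)+4\|w\|^2$. By \eqref{model} and the properties of $h$, for all $w$ and $t$,
\begin{equation}\label{two}
3\|t\|^2\le g(w+t)-g(w)-\nabla g(w)^Tt\le\tfrac12\|J(x_k+w)t\|^2+5\|t\|^2 .
\end{equation}
Put $\ell_j(v)=g(w^j)+(g^j)^T(v-w^j)+\|c(x_k)+A_kv\|$. From \eqref{two}, \eqref{adm} and $\eta\|t\|\le\|t\|^2+\eta^2/4$,
\[
\ell_j(v)-\tfrac14\eta^2\le P_k(v)\le\ell_j(v)+\tfrac12\|v-w^j\|_M^2+\tfrac14\eta^2 .
\]
Let $a_j=\|d^*-v^j\|_M^2$. By the convexity of $\ell_j$ and the optimality of $v^{j+1}$,
\begin{align*}
P_k(d^{j+1})&\le(1-\theta_j)\ell_j(d^j)+\theta_j\Big(\ell_j(v^{j+1})+\frac{\theta_j}2\|v^{j+1}-v^j\|_M^2\Big)+\frac{\eta^2}4\\
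&\le(1-\theta_j)P_k(d^j)+\theta_jP_k(d^*)+\frac{\theta_j^2}2(a_j-a_{j+1})+\frac{\eta^2}2 .
\end{align*}
Subtract $P_k(d^*)$, divide by $\theta_j^2$ and sum, using $\theta_0=1$ and $(1-\theta_j)\theta_j^{-2}\le\theta_{j-1}^{-2}$. This gives
\[
\Delta(d^K)\le2a_0/K^2+K\eta^2/2.
\]
By \eqref{adm} and \eqref{growth}, $a_0\le1024s^2\Delta(d)$. The choice of $K$ and $\eta$ completes the proof.
\end{proof}

\begin{lemma}\label{lemouter}
As long as the matrices $M$ are admissible, Algorithm \ref{alg1} keeps $\Psi(x_k)\le\frac12$ and accepts at most $10^3\eps^{-2}$ steps, of total length at most $13/\eps$. If they remain admissible, it returns an $\eps$-critical point.
\end{lemma}

\begin{proof}
For every $d$,
\begin{equation}\label{clin}
\|c(x_k+d)-c(x_k)-A_kd\|\le\eta\|d\|+\tfrac12\|d\|^2\le\tfrac12\eta^2+\|d\|^2 .
\end{equation}
If $\Psi(x_k)\le\frac12$, then $P_k(0)=\Psi(x_k)$, and an accepted step satisfies
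\[
\phi(x_{k+1})+\|c(x_{k+1})\|\le P_k(d_k)-3\|d_k\|^2+\tfrac12\eta^2\le\Psi(x_k)-\frac{\eps^2}{2000}-3\|d_k\|^2 .
\]
In particular $\phi(x_{k+1})\le\frac12$, so the left side equals $\Psi(x_{k+1})$. Thus at most $10^3\eps^{-2}$ steps are accepted, and $\sum_k\|d_k\|^2\le\frac16$. The Cauchy--Schwarz inequality bounds their total length by $13/\eps$.

Suppose the test in line 3 fails. By Lemma \ref{leminner}, $\Delta(0)\le2\cdot10^{-3}\eps^2+\beta$, so $\|d^*\|\le0.065\eps$ by \eqref{growth}. After line 4 we have $\Delta(d)\le2\beta$. Hence $\|d-d^*\|\le0.02\eps/G^2$ and $\|d\|\le0.085\eps$.
Since $d^*$ is interior to the unit ball, there exists $y$ with $\|y\|\le1$ and
\[
\nabla\phi(x_k+d^*)+8d^*=A_k^Ty,\qquad \|c(x_k)+A_kd^*\|=-y^T(c(x_k)+A_kd^*) .
\]
At $x=x_k+d$ we have $\nabla\phi(x)=\nabla f(x)$, so
\[
\|\nabla f(x)-J^c(x)^Ty\|\le3G^2\|d-d^*\|+8\|d^*\|+\eta+\|d\|\le\eps .
\]
The convexity of $g$ gives $\|c(x_k)+A_kd\|+y^T(c(x_k)+A_kd)\le\Delta(d)$. With \eqref{clin}, this yields
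\[
\|c(x)\|+y^Tc(x)\le2\beta+\eta^2+2\|d\|^2\le\eps^2 .\qedhere
\]
\end{proof}

\begin{theorem}\label{upper}
There is an absolute constant $C$ such that, for all $n\ge3$, $p\ge1$, $m\ge0$, $G\ge1$ and $0<\eps\le1$,
\[
\mathcal N_{\rm obj}\le CnS(\eps^{-2}+\log G),\qquad \mathcal N_{\rm res}\le Cn(\eps^{-2}+\log G).
\]
\end{theorem}

\begin{proof}
By Lemmas \ref{lemM} and \ref{lemouter}, at most $1+13/(s\eps)\le14/\eps$ estimates are computed up to and including the first inaccurate one, all at points with $\|r\|\le1$. By Lemma \ref{lemB} and the choice of $q$, all estimates are accurate with probability at least $2/3$. In that case Algorithm \ref{alg1} succeeds. Since $qn\le n+\log(42/\eps)$, it uses
\begin{equation}\label{cost}
O\Big(n^2+\frac{n^2}{s\eps}+ns(\eps^{-2}+\log G)\Big)
\end{equation}
evaluations, where the first two terms pay for the estimates.

If $S<G$, take $s=S$. Then $s\ge n\eps^2$ and $s^2\ge n\eps$, so the last term of \eqref{cost} dominates.
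If $S=G$, take $s=G$ and replace line 1 by $M=13G^2I$, which is admissible and costs nothing.

With the residual oracle, take $s=1$ and $B=\hat J^T\hat J$, where $\hat J$ is a forward difference approximation of $J(\bar x)$ with error at most $1/(3G)$. This estimate has error at most $1$ and costs $n+1$ evaluations.
\end{proof}

\section{Optimality of the algorithm}\label{sec4}
We now show that the balance in \eqref{cost} is forced. The hard problem makes an algorithm solve about $\eps^{-2}$ linear systems one after another, each at a cost of about $nS$ evaluations. After about $n/S$ systems the algorithm could have learned the whole matrix, so the matrix is then replaced.
Apart from $n,p,m,G,\eps,S$ and the problem functions, the notation of this section is independent of the preceding ones.

\subsection{Linear systems with a hidden matrix}
Let $c_0\in(0,1)$ be the absolute constant chosen in Lemma \ref{lemtyp}, and set
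\[
C_0=9/c_0,\quad \delta=(500C_0)^{-2},\quad D=\lceil100\delta^{-4}\rceil,\quad C_1=100(1+\sqrt D)^2 .
\]
Let $k$ and $\zeta$ be integers, with $k$ sufficiently large and
\begin{equation}\label{range}
128C_0D\log k\le\zeta\le\frac k{16D}.
\end{equation}
Put $s=k/\zeta$ and $d=D\zeta$. Let $X\in\R^{(k+\zeta)\times k}$ have independent $\mathcal N(0,1)$ entries. Independently, let $\Gamma=[g_1,\ldots,g_d]\in\R^{k\times d}$ have independent $\mathcal N(0,1/\zeta)$ entries. Define
\[
H=\frac k{c_0\zeta^2}X^TX,\qquad Z=[z_1,\ldots,z_d]=H^{-1}\Gamma .
\]
Let $\lambda_j(H)$ be the $j$-th smallest eigenvalue and $\|\cdot\|_*$ the nuclear norm. Denote by $\mathcal T$ the event that
\begin{gather}
\lambda_j(H)\ge(1+j/\zeta)^2\quad(1\le j\le k),\qquad \|H\|\le C_0s^2,\label{T1}\\
\max_i\|z_i\|\le1,\qquad\|\Gamma^TH^{-1}\Gamma\|\le C_1,\qquad\big\|d^{-1}ZZ^T-\zeta^{-1}H^{-2}\big\|_*\le\delta^2 .\label{T2}
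\end{gather}
Comparing sums with integrals, \eqref{T1} implies that
\begin{equation}\label{traces}
\tr H^{-1}\le\zeta,\qquad\tr H^{-2}\le\zeta/3,\qquad\tr(H+\lambda I)^{-1}\le2\zeta/\sqrt\lambda\quad(\lambda>0).
\end{equation}

\begin{lemma}\label{lemtyp}
For a suitable $c_0$ and all large $k$, we have $\P(\mathcal T)\ge\frac12$.
\end{lemma}

\begin{proof}
By \cite[Theorem 1.1]{RV}, there are absolute constants $t_0,t_1\in(0,1)$ with the following property. For $i\ge j$, the least singular value of an $i\times j$ standard Gaussian matrix is at most $t_0(\sqrt i-\sqrt{j-1})$ with probability at most $2^{-(i-j+1)}+e^{-t_1i}$.
Apply this to the first $k-j+1$ columns of $X$ and use Cauchy interlacing. With $c_0=t_0^2/9$, we get $\lambda_j(X^TX)\ge c_0(\zeta+j)^2/k$ for all $j$, except with probability at most $2^{-\zeta}+ke^{-t_1k}$. Also $\|X\|\le3\sqrt k$ with probability tending to one. So \eqref{T1} fails with probability at most $\frac1{10}$.

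Fix $H$ satisfying \eqref{T1}. The $z_i$ are independent centered Gaussian vectors with covariance $\Sigma=\zeta^{-1}H^{-2}$, where $\tr\Sigma\le\frac13$ and $\|\Sigma\|\le1/\zeta$. Gaussian concentration gives $\P(\max_i\|z_i\|>1)\le de^{-\zeta/12}\le\frac1{10}$.

For a fixed matrix $A$ and a standard Gaussian matrix $Y$ with $d$ columns, $\E\|AY\|\le\|A\|_F+\sqrt d\|A\|$ \cite[Proposition 10.1]{HMT}. Hence $\E\|H^{-1/2}\Gamma\|\le1+\sqrt D$.
Moreover,
\[
\E(d^{-1}ZZ^T-\Sigma)^2=d^{-1}\big(\Sigma^2+(\tr\Sigma)\Sigma\big)\preceq d^{-1}\Sigma .
\]
Since $A\mapsto\tr A^{1/2}$ is concave and monotone,
\[
\E\|d^{-1}ZZ^T-\Sigma\|_*\le d^{-1/2}\tr\Sigma^{1/2}\le\sqrt{\zeta/d}\le\delta^2/10.
\]
By Markov's inequality, each of the last two conditions in \eqref{T2} fails with probability at most $\frac1{10}$.
\end{proof}

A \emph{measurement} of $H$ is the value of a linear functional, such as $x^THx$. The next lemma says that $k^2/16$ measurements do not suffice to locate almost all of the $z_i$. This remains true if $\zeta$ of them are given for free and many guesses are allowed.

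\begin{lemma}\label{lemlist}
Fix $\mathcal I\subset\{1,\ldots,d\}$ with $|\mathcal I|\le\zeta$. Consider a deterministic procedure that receives $\Gamma$ and $(z_i)_{i\in\mathcal I}$, makes at most $k^2/16$ adaptive measurements of $H$, and outputs lists $\mathcal L_1,\ldots,\mathcal L_d$ of at most $k^2$ vectors each. Say that $i$ is missed if every vector in $\mathcal L_i$ is at distance at least $\delta$ from $z_i$. Then
\[
\P\big(\text{fewer than $\delta^2d$ indices are missed}\ \big|\ \mathcal T\big)\le2e^{-\zeta^2/(64C_0)} .
\]
\end{lemma}

\begin{proof}
We may pad each list to length $k^2$. A \emph{selection} is a choice of one position in each list, so there are $k^{2d}$ selections. For a selection, let $P$ be the orthogonal projector onto the orthogonal complement of the selected vectors.

Suppose that $\mathcal T$ holds and fewer than $\delta^2d$ indices are missed. Select from each $\mathcal L_i$ a vector nearest to $z_i$. Then $d^{-1}\sum_i\|Pz_i\|^2\le2\delta^2$, so $\tr(PH^{-2})\le3\delta^2\zeta$ by \eqref{T2}. Use $H^{-1}\preceq(H+\lambda I)^{-1}+\lambda H^{-2}$ with $\lambda=1/\delta$. By \eqref{traces}, $\tr(PH^{-1})\le5\sqrt\delta\,\zeta$. Thus, for some selection,
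\begin{equation}\label{K}
I\preceq H\preceq C_0s^2I,\qquad\tr(PH^{-1})\le\frac\zeta{100C_0}.
\end{equation}
We show that for each fixed selection, \eqref{K} has unconditional probability at most $e^{-\zeta^2/(32C_0)}$. The lemma then follows from a union bound, \eqref{range} and Lemma \ref{lemtyp}.

The Wishart density of $H$ is proportional to $(\det H)^{(\zeta-1)/2}e^{-\kappa\tr H}$ on the positive definite cone, for some $\kappa>0$. Condition on $(z_i)_{i\in\mathcal I}$ and $(g_i)_{i\notin\mathcal I}$. Each substitution $g_i=Hz_i$ has Jacobian $\det H$, so the conditional density of $H$ is proportional to
\begin{equation}\label{post}
(\det H)^{\sigma}\exp\Big(-\kappa\tr H-\frac\zeta2\sum_{i\in\mathcal I}\|Hz_i\|^2\Big),\qquad\sigma=\frac{\zeta-1}2+|\mathcal I|\le\frac{3\zeta}2 .
\end{equation}
Now measure $\tr H$ and the vectors $g_i=Hz_i$ for $i\in\mathcal I$, run the procedure, and finally measure $Hx$ for each selected vector $x$. This takes at most $1+k\zeta+k^2/16+kd\le k^2/4$ adaptive measurements.

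Given their results, $P$ is fixed, and $H$ lies in an affine space $\mathcal A$ of symmetric matrices with $\dim\mathcal A\ge k^2/4$. Its conditional density on $\mathcal A$ is proportional to \eqref{post}. This follows by induction from Fubini's theorem, because each functional is fixed once the earlier results are given. The exponential factor in \eqref{post} is constant on $\mathcal A$. So the conditional law $\mu$ has density proportional to $(\det H)^\sigma$ on the positive definite part of $\mathcal A$.

Let $\mathcal K$ be the set of $H\in\mathcal A$ satisfying \eqref{K}. We may assume it is nonempty, and fix $H'\in\mathcal K$. For $H\in\mathcal K$, the matrix $H'-H$ annihilates the selected vectors, so $H'-H=P(H'-H)P$. Hence $Y=H^{-1/2}H'H^{-1/2}$ satisfies $\|Y\|\le C_0s^2$ and
\[
\tr Y=k+\tr\big((H'-H)PH^{-1}P\big)\le k+\frac{s^2\zeta}{100}\le\frac{k^2}{50\zeta}.
\]
Let $\eta=1/(2C_0s^2)$ and consider the dilation $\Theta(H)=(1+\eta)H-\eta H'$ of $\mathcal A$. It multiplies volumes by $(1+\eta)^{\dim\mathcal A}\ge e^{\eta k^2/8}$. For $H\in\mathcal K$ we have $\eta Y\preceq\frac12I$. So $\Theta(H)$ is positive definite, and
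\[
\Big(\frac{\det\Theta(H)}{\det H}\Big)^\sigma\ge\det(I-\eta Y)^\sigma\ge e^{-2\sigma\eta\tr Y}\ge e^{-\eta k^2/16}.
\]
Therefore $1\ge\mu(\Theta(\mathcal K))\ge e^{\eta k^2/16}\mu(\mathcal K)$. Since $\eta k^2/16=\zeta^2/(32C_0)$, this is the required bound.
\end{proof}

\subsection{A family of hard problems}
Take a rooted ordered tree of height $L\ge3$. Its leaves have height $0$, and each node of height $l\ge1$ has $b_l\ge1$ children. Put $N_0=1$, $N_l=b_1\cdots b_l$ and $N=N_L$. The nodes of height $3$ are called \emph{blocks}. We assume that
\begin{equation}\label{tree}
N_3\le\zeta,\qquad\text{and}\qquad s^2\le C_2N_3\ \text{ if }L>3 .
\end{equation}
Below, $C$ denotes constants that depend only on $L$ and $C_2$.

The following data are drawn independently.
\begin{itemize}
\item Each block has a pair $(H,\Gamma)$, conditioned on $\mathcal T$.
\item Each leaf has a uniform index $\iota\in\{1,\ldots,d\}$. Its \emph{target} is the vector $z_\iota$ of its block.
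\item Each node of height $l\ge1$ has $2b_l$ \emph{keys} $u_1,\ldots,u_{2b_l}$, uniform on the sphere of radius $10$ in $\R^\ell$.
\end{itemize}
The variables are $w=(\xi,y^1,\ldots,y^L)$, where $\xi=(x,v)\in\R^k\times\R^d$ and $y^l=(y^l_1,\ldots,y^l_{2b_l})\in(\R^\ell)^{2b_l}$. All nodes of height $l$ share $y^l$, which keeps the dimension small.
A leaf is completed by moving $x$ close to its target. Completing a child exposes a key, and entering that key in $y^l$ activates the next child.

Fix a smooth nonincreasing function $\alpha$ with $\alpha=1$ on $(-\infty,1]$ and $\alpha=0$ on $[2,\infty)$. Fix also a smooth nondecreasing function $\Lambda$ that satisfies $\Lambda(t)=t$ for $t\le4$ and is constant on $[5,\infty)$.
To each node $\nu$ we attach a potential $\psi_\nu$, a completion signal $\chi_\nu$ and a residual vector $\rho_\nu$.

For a leaf with index $\iota$, let $e_\iota$ be the corresponding coordinate vector of $\R^d$, and put
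\[
\psi_\nu=4K_0\Lambda\big(\|v-e_\iota\|^2/8\big),\qquad\chi_\nu=\alpha\big(2\|x-z_\iota\|^2/\delta^2\big),\qquad K_0=4C_1^{3/2}/\delta .
\]
Fix an absolute constant $\theta\in(0,1]$ such that $\theta\|\nabla\chi_\nu\|\le\delta/16$ everywhere.

Let $\nu$ have height $l\ge1$. Write $b=b_l$ and $R=N_{l-1}$. Let $\nu_1,\ldots,\nu_b$ be its children, and put $\nu_i=\nu_b$ for $b<i\le2b$. With $T_0=0$, define
\begin{gather}
t_i=\|y^l_i/R-u_i\|^2,\qquad T_i=t_1+\cdots+t_i,\qquad\omega_i=\alpha(T_{i-1})\big(1-\alpha(T_i-1)\big),\nonumber\\
\psi_\nu=K_lR\sum_{i=1}^{2b}\Lambda(t_i)+\sum_{i=1}^{2b}\omega_i\Big(\psi_{\nu_i}-\frac{\theta R\chi_{\nu_i}}{1+t_i}\Big),\qquad
\chi_\nu=\alpha\Big(\frac1b\sum_{i=1}^{2b}\Lambda(t_i)\Big).\label{node}
\end{gather}
The constants $K_1,\ldots,K_L$ are chosen successively in Lemma \ref{lemstat}. The weight $\omega_i$ and all its derivatives vanish outside the set $\{T_{i-1}<2<T_i\}$, and these sets are pairwise disjoint.

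For a block, the quadratic form
\begin{equation}\label{form}
x^THx-2x^T\Gamma v+C_1\|v\|^2=(x-Zv)^TH(x-Zv)+v^T(C_1I-\Gamma^TH^{-1}\Gamma)v
\end{equation}
is nonnegative. So it equals $\|A\xi\|^2$ for a symmetric matrix $A$ with $\|A\|\le Cs$.
Put $\rho_\nu=A\pi(\xi)$ for the block and all its descendants, where
\[
\pi(\xi)=\xi\ \text{ if }L=3,\qquad\pi(\xi)=2N_3\Lambda\Big(\frac{\|\xi\|}{2N_3}\Big)\frac\xi{\|\xi\|}\ \text{ if }L>3 .
\]
In both cases $\pi(\xi)=\xi$ for $\|\xi\|\le8$. For a node above the blocks, put $\rho_\nu=\sum_i\omega_i\rho_{\nu_i}$.

Finally, let $\bar K$ be an absolute constant that exceeds $1+\sup\|\nabla\psi_\nu\|$ for every leaf $\nu$. For $\nu$ of height $l$, define
\begin{gather*}
V_l=\bar K(\|\xi\|-3)_+^2+\sum_{j=1}^lN_{j-1}\sum_{i=1}^{2b_j}\big(\|y^j_i\|/N_{j-1}-10\big)_+^2,\\
F_\nu=\psi_\nu+V_l+\tfrac12\|\rho_\nu\|^2 .
\end{gather*}
The function $V_l$ is convex, has a $C$-Lipschitz gradient and involves no random data. At the root we drop the subscript and write $F,\psi,\chi,\rho$.

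\begin{lemma}\label{lemreg}
For $\nu$ of height $l$, we have $|\psi_\nu|\le CN_l$ and $\|\nabla^2\psi_\nu\|\le C$, with bounds that do not involve $K_j$ for $j>l$.
The Jacobian of $\rho$ has norm at most $Cs$. If $L=3$, it is constant. If $L>3$, it is $(Cs/N_3)$-Lipschitz and $\|\rho\|\le CsN_3$.
\end{lemma}

\begin{proof}
Call a function $R$-regular if its value, gradient and Hessian are bounded by $C$, $CR^{-1/2}$ and $CR^{-1}$, respectively. Products of boundedly many $R$-regular functions are $R$-regular. We show by induction that $\psi_\nu/N_l$ and $\chi_\nu$ are $N_l$-regular. This is clear for leaves.

We have $\|\nabla T_i\|=2\sqrt{T_i}/R$ and $\|\nabla^2T_i\|\le2/R^2$, and likewise for $t_i$. Hence $\omega_i$, $\Lambda(t_i)$ and $1/(1+t_i)$ are bounded, with gradients at most $C/R$ and Hessians at most $C/R^2$.
Each term of the second sum in $\psi_\nu$ is therefore $R$ times an $R$-regular function, and at most one term contributes at any point.
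The functions $\Lambda(t_i)$ depend on disjoint groups of variables. So the value, gradient and Hessian of their sum are bounded by $Cb$, $C\sqrt b/R$ and $C/R^2$. Since $N_l=bR$, both claims follow.

Let $L>3$. The value and the first two derivatives of $A\pi(\xi)$ are bounded by $CsN_3$, $Cs$ and $Cs/N_3$. Above the blocks $R\ge N_3$, so the recursion for $\rho_\nu$ preserves these bounds up to constants.
\end{proof}

Next we show that $F$ has no approximate stationary point at which the root is incomplete. Put $\eps_0=\min\{\delta/16,10^{-4}\theta\}$.

\begin{lemma}\label{lemstat}
The constants $K_l\le C$ can be chosen so that $\|\nabla F(w)\|\le\eps_0$ implies $\chi(w)=1$.
\end{lemma}

\begin{proof}
Suppose that $\|\xi\|>4$, and differentiate $F$ in the direction $\xi/\|\xi\|$. The term $V_L$ contributes at least $2\bar K$, and $\frac12\|\rho\|^2$ contributes a nonnegative amount. At most one leaf contributes to $\nabla_\xi\psi$, so $\|\nabla_\xi\psi\|\le\bar K$. Hence $\|\nabla F\|\ge1$.

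So assume $\|\xi\|\le4$. We prove the following by induction on the height $l$ of $\nu$:
\begin{equation}\label{ind}
0\le\lambda\le\theta N_l\ \text{ and }\ \|\nabla F_\nu-\lambda\nabla\chi_\nu\|\le\eps_0\quad\Longrightarrow\quad\chi_\nu=1 .
\end{equation}
The lemma is the case of the root with $\lambda=0$.

Let $\nu$ be a leaf. Near the ball $\|\xi\|\le4$, $F_\nu$ coincides with $Q+V_0$, where
\[
Q(\xi)=\tfrac12\|A\xi\|^2+\tfrac12K_0\|v-e_\iota\|^2.
\]
Since $H\succeq I$, we have $\|Z\|^2\le C_1$. By \eqref{form}, the Hessian form of $Q$ is at least $\|x-Zv\|^2+K_0\|v\|^2\ge\frac12\|\xi\|^2$.
The minimizer $\xi^*=(x^*,v^*)$ of $Q$ satisfies $x^*=Zv^*$, $\|v^*\|\le1$ and $\|v^*-e_\iota\|\le C_1/K_0$. Thus $\|x^*-z_\iota\|\le\delta/4$ and $\|\xi^*\|<3$, so $\xi^*$ also minimizes $Q+V_0$.
The hypothesis of \eqref{ind} gives $\|\nabla F_\nu\|\le\delta/8$, and strong convexity gives $\|\xi-\xi^*\|\le\delta/4$. Hence $\|x-z_\iota\|\le\delta/2$ and $\chi_\nu=1$.

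Let $l\ge1$. If $T_{2b}\le1$, then $\chi_\nu=1$. Otherwise let $i$ be the first index with $T_i>1$. We derive a contradiction in two cases. In both we use the following fact: when any $y^l_j$ moves straight away from $Ru_j$, none of $\Lambda(t_j)$, $V_l$ and $-\lambda\chi_\nu$ decreases.

\emph{Case 1: $T_i\le3$.} Differentiate along the unit vector whose $y^l_j$-component is $(y^l_j/R-u_j)/\sqrt{T_i}$ for $j\le i$, and whose other components vanish.
The first sum in $\psi_\nu$ contributes $2K_l\sqrt{T_i}\ge2K_l$.
The terms $-\theta R\chi_{\nu_j}/(1+t_j)$ do not decrease, so negative contributions come only from differentiating the weights.
In $\psi_\nu$ they are at most $(C/R)\cdot CR$ in absolute value, by Lemma \ref{lemreg}.
In $\frac12\|\rho_\nu\|^2$ they occur only if $l>3$, and are at most $(C/R)\cdot Cs^2\le C$, by $\|\xi\|\le4$ and \eqref{tree}.
These bounds do not involve $K_l$. For $K_l$ large enough the derivative exceeds $1$, a contradiction.

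\emph{Case 2: $T_i>3$.} Here $\omega_i=1$, all other weights vanish, all weights have zero gradient, and $t_i>2$.
The gradient of $F_\nu-\lambda\chi_\nu$ with respect to $(\xi,y^1,\ldots,y^{l-1})$ equals $\nabla F_{\nu_i}-\lambda'\nabla\chi_{\nu_i}$, where $\lambda'=\theta R/(1+t_i)\le\theta N_{l-1}$. By induction, $\chi_{\nu_i}=1$.

Now move $y^l_i$ straight away from $Ru_i$ at unit speed.
If $\sqrt{t_i}\le21$, the term $-\theta R/(1+t_i)$ has derivative $2\theta\sqrt{t_i}/(1+t_i)^2>2\cdot10^{-4}\theta$.
If $\sqrt{t_i}>21$, then by convexity $V_l$ has derivative at least $(\sqrt{t_i}-20)^2/\sqrt{t_i}\ge1/21$.
No term has a negative derivative, so the gradient has norm greater than $\eps_0$, again a contradiction.
\end{proof}

\subsection{Counting the evaluations}
Put $\tau=\lfloor k^2/(32d)\rfloor$, which is of order $ks$.

\begin{lemma}\label{lemcount}
Suppose that an algorithm evaluates $F$ at $q<\delta^2N\tau/2$ points. The probability that $\chi=1$ at one of them is at most
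\begin{equation}\label{fail}
2LNq\,e^{-\ell/3}+2Ne^{-\zeta^2/(64C_0)}+e^{-\delta^4N/8}.
\end{equation}
\end{lemma}

\begin{proof}
Fix the seed, and let the algorithm query the origin forever after it stops. Number the leaves $1,\ldots,N$ from left to right, and let $\iota_j$ be the index of leaf $j$.
Divide the queries into consecutive \emph{phases}. Phase $j$ ends with the first of its queries whose $x$-component is at distance less than $\delta$ from the target of leaf $j$.
The \emph{release time} of the key $u_i$ of a node $\nu$ is the number of the last leaf in the subtree of $\nu_i$. A query in phase $j$ is \emph{lucky} if $t_i\le5$ for some key with release time at least $j$.

We first determine what a query in phase $j$ reveals if it is not lucky. Let $\nu$ be a proper ancestor of leaf $j$, and let $\nu_i$, $i\le b$, be the child whose subtree contains that leaf. Then $t_i,\ldots,t_{2b}>5$. Consequently:
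\begin{itemize}
\item $\Lambda(t_i),\ldots,\Lambda(t_{2b})$ equal $\Lambda(5)\ge4$, so $\chi_\nu=0$;
\item $\omega_i=\alpha(T_{i-1})$, and all later weights vanish;
\item $u_{i+1},\ldots,u_{2b}$ do not enter \eqref{node}, and $u_i$ enters only through $\chi_{\nu_i}/(1+t_i)$.
\end{itemize}
The last quantity vanishes unless $\nu_i$ is leaf $j$ and the query ends the phase.
So $\chi=0$ at the query. If the query does not end the phase, then by \eqref{form} its answer is an explicit function of the query and of the following data:
\begin{itemize}
\item[(a)] the keys with release time less than $j$, the indices $\iota_1,\ldots,\iota_j$, and the pairs $(H,\Gamma)$ of earlier blocks;
\item[(b)] the targets of leaves $1,\ldots,j-1$, and the matrix $\Gamma$ of the current block;
\item[(c)] the single measurement $x^THx$ of the current block.
\end{itemize}
If it ends the phase, the answer also involves the target of leaf $j$ and a key with release time $j$.

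Define the \emph{ideal run} by answering every query in phases $1,\ldots,N$ with these formulas, whether or not it is lucky. In these phases the real and ideal runs make the same queries, up to and including the first lucky one.
In the ideal run, the queries in phases $1,\ldots,j$ are independent of any key with release time $j$.
For a fixed query, $t_i\le5$ confines $u_i/10$ to a cap $\{u:e^Tu\ge0.9\}$ of the unit sphere, whose measure is at most $e^{-0.81\ell/2}\le e^{-\ell/3}$.
There are at most $2LN$ keys, so the first term of \eqref{fail} bounds the probability of a lucky query among the first $q$. It remains to bound the probability that the ideal run finishes all $N$ phases within $q$ queries.

Call phase $j$ \emph{eligible} if it is reached and the earlier phases of its block used at most $k^2/32$ queries in total. Call it \emph{fast} if it is eligible and has at most $\tau$ queries.

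Fix $j$. Condition on all keys, on $\iota_1,\ldots,\iota_{j-1}$, and on the pairs $(H,\Gamma)$ of the other blocks. Let $\mathcal I$ be the set of indices of the earlier leaves in the block of leaf $j$. By \eqref{tree}, $|\mathcal I|\le\zeta$.
A procedure that knows $\Gamma$ and $(z_i)_{i\in\mathcal I}$ can reproduce the earlier phases of this block with one measurement per query. If phase $j$ is not eligible, it stops after at most $k^2/32$ measurements and outputs empty lists.
Otherwise, for each $i\in\{1,\ldots,d\}$, it generates the next $\tau$ queries under the assumption that $\iota_j=i$ and that none of them ends the phase. It records their $x$-components in $\mathcal L_i$.
This takes at most $k^2/32+d\tau\le k^2/16$ measurements.

Let $\mathcal B_j$ be the event that fewer than $\delta^2d$ indices are missed by these lists. By Lemma \ref{lemlist}, $\P(\mathcal B_j)\le2e^{-\zeta^2/(64C_0)}$. If $\iota_j$ is missed, then phase $j$ is not fast.

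Let $\mathcal F_j$ be generated by all the random data except $\iota_j,\ldots,\iota_N$. The set of missed indices is $\mathcal F_j$-measurable, and $\iota_j$ is uniform and independent of $\mathcal F_j$.
Let $I_j$ be the indicator of the event that phase $j$ is not fast or $\mathcal B_j$ occurs. Then $I_j$ is $\mathcal F_{j+1}$-measurable and $\E[I_j\mid\mathcal F_j]\ge\delta^2$. By Azuma's inequality,
\[
\P\Big(\sum_{j=1}^NI_j<\delta^2N/2\Big)\le e^{-\delta^4N/8}.
\]
Hence at least $\delta^2N/2$ phases are not fast, except with a probability bounded by the last two terms of \eqref{fail}.

Finally, consider a finished block in which $i$ phases are not fast. Either each of them has more than $\tau$ queries, or the block uses more than $k^2/32\ge\zeta\tau\ge i\tau$ queries. In both cases it uses at least $i\tau$ queries. So finishing all phases takes at least $\delta^2N\tau/2>q$ queries.
\end{proof}

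Combining these lemmas with Theorem \ref{upper}, we obtain the main result.

\begin{theorem}\label{main}
For every $a>0$ there exist $n_a$ and $C_a$ with the following property. If $n\ge n_a$, $p\ge n$, $0\le m\le n/2$, $G\ge1$ and $\log(nG)\le\eps^{-2}\le n^a$, then
\[
\frac{n}{C_a\eps^2}\le\mathcal N_{\rm res}\le\frac{C_an}{\eps^2},\qquad
\frac{nS}{C_a\eps^2}\le\mathcal N_{\rm obj}\le\frac{C_anS}{\eps^2},
\]
where $S=\min\{G,\max\{1,\sqrt{n\eps},n\eps^2\}\}$.
\end{theorem}

\begin{proof}
The upper bounds follow from Theorem \ref{upper}. For the lower bounds, take
\[
k=\lfloor n/8\rfloor,\qquad\ell=\lceil\log^2n\rceil,\qquad\zeta=\max\Big\{\Big\lfloor\frac k{16DS}\Big\rfloor,\ \lceil128C_0D\log k\rceil\Big\}.
\]
Since $\eps^{-2}\ge\log n$, we have $1\le S\le n/\log n$. So \eqref{range} holds for large $n$. Moreover, $\zeta$ is comparable to $n/S$ and $s$ to $S$, within absolute constant factors.

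Let $N$ be the largest power of two not exceeding $c_a\eps^{-2}$, where $c_a\in(0,1)$ is a small constant fixed below. Let $N_3$ be the largest power of two not exceeding $\min\{N,\zeta\}$.
Take $L=3$ if $N_3=N$, and $L=3+\lceil3a\rceil$ otherwise. The $b_l$ can then be chosen as powers of two not exceeding $\sqrt n$.
For large $n$, the number of variables is at most $k+d+2L\sqrt n\,\ell\le n/2$.

We claim that, for an absolute constant $C'$,
\begin{equation}\label{slow}
S>1\ \text{ and }\ L>3\quad\Longrightarrow\quad s\sqrt N\le C'N_3 .
\end{equation}
If $S\le n\eps^2$, then $n/S\ge\eps^{-2}$. For small $c_a$ this gives $N\le\zeta$, and so $L=3$.
Thus the hypothesis of \eqref{slow} forces $S\le\sqrt{n\eps}$, that is, $S/\eps\le n/S$. It also gives $N_3>\zeta/2$. Since $\sqrt N\le1/\eps$, the claim follows.
As $N\ge N_3$, \eqref{slow} implies \eqref{tree} with an absolute $C_2$ when $S>1$. When $S=1$, $s$ is bounded and \eqref{tree} is immediate.

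We now write $F$, up to a constant, as half a sum of squares. Suppose that $\Phi\ge N$ has a $C$-Lipschitz gradient. Then $\|\nabla\Phi\|^2\le2C\Phi$. Hence the gradient of $\sqrt{2\Phi}$ is bounded by $\sqrt C$ and is Lipschitz with constant $2C/\sqrt{2N}$.
By Lemma \ref{lemreg}, we can choose $C_3\le C$ with $\psi+C_3N\ge N$. Define
\[
\bar r=\Big(\sqrt{2(\psi+V_L+C_3N)},\ \rho\Big)\ \text{ if }S>1,\qquad\bar r=\sqrt{2(F+C_3N)}\ \text{ if }S=1 .
\]
In the second case $\nabla F$ is $C$-Lipschitz, because $s$ is bounded and the Hessian of $\frac12\|\rho\|^2$ is at most $Cs^2$ by Lemma \ref{lemreg}.
In both cases $\frac12\|\bar r\|^2=F+C_3N$.
By Lemma \ref{lemreg} and \eqref{slow}, there is a constant $C_4$, depending on $a$ but not on $c_a$, such that $\|\bar r(0)\|\le C_4\sqrt N$ and the Jacobian of $\bar r$ is bounded by $C_4S$ and is $(C_4/\sqrt N)$-Lipschitz.

Put
\[
r(w)=\frac{\bar r(\sqrt Nw)}{C_4\sqrt N}.
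\]
Add zero residuals and unused variables to reach the dimensions $p$ and $n$, and let $c$ consist of $m$ of the unused variables. Since $S\le G$, this problem satisfies Assumption \ref{ass}. One call of its objective oracle amounts to one evaluation of $F$.

At an $\eps$-critical point, $\|\nabla F(\sqrt Nw)\|\le C_4^2\sqrt N\eps\le\eps_0$, provided $c_a$ is small enough. By Lemma \ref{lemstat}, $\chi(\sqrt Nw)=1$.
Count the output as one more query and apply Lemma \ref{lemcount}. We have $q\le n^{a+2}$, $\zeta\ge\log n$ and $\frac12c_a\log n\le N\le n^a$, so \eqref{fail} is less than $\frac13$ for $n\ge n_a$.
Hence $\mathcal N_{\rm obj}+1\ge\delta^2N\tau/2$, which is at least a constant multiple of $nS\eps^{-2}$.

Finally, the problems built for $G=1$ have $S=1$ and satisfy Assumption \ref{ass} for every $G\ge1$. They have one nonzero residual, which is positive, so the two oracles are equivalent on them. This gives the lower bound for $\mathcal N_{\rm res}$.
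\end{proof}

The same argument measures the value of the Jacobian when derivatives are available.

\begin{corollary}\label{first}
Under the hypotheses of Theorem \ref{main}, the optimal number of calls is of order $\eps^{-2}$ for the oracle returning $(r,J^r,c,J^c)$, and of order $S\eps^{-2}$ for the oracle returning $(f,\nabla f,c,J^c)$.
\end{corollary}

\begin{proof}
In Theorem \ref{upper}, each group of $n+1$ evaluations is replaced by one call. This gives the upper bounds.

In Lemma \ref{lemcount}, a query that is not lucky has a neighborhood on which the same keys satisfy $t_i>5$. Also, the gradient of a leaf signal vanishes wherever the signal does. So $\nabla F$ is determined by the same data as $F$, with $x^THx$ replaced by $Hx$, which takes $k$ measurements.
The proof therefore applies with $k/32$ in place of $k^2/32$ as the limit on queries for eligibility, and with $\tau=\lfloor k/(32d)\rfloor$.
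Since every phase contains a query, the resulting lower bound is of order $N\max\{1,\tau\}$, that is, of order $S\eps^{-2}$.
The problems with one nonzero residual again give the lower bound for the first oracle.
\end{proof}

\end{document}
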